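# On the Exact Minimization of the Worst-Case $\ell_2$-Error for Two-Cyclic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadjidimos and Neumann found the smallest $\ell_2$-norm of one MSOR sweep for a symmetric positive definite matrix with property "A" and identity diagonal blocks. We find in closed form, for every $k$, the best reduction of the Euclidean error which can be guaranteed at the cost of $k$ sweeps. The minimum is over all deterministic methods, linear or not, that use $2k$ products with the off-diagonal block or its transpose. The guarantee is over all starting vectors and all such matrices, of any order, with a given bound on the Jacobi spectral radius. One MAOR sweep followed by nonstationary MSOR sweeps with explicit parameters attains the minimum, while for $k\ge2$ no sequence of MSOR sweeps does. We also find the exact mean-square minimum over randomized methods, which is strictly smaller and requires one coin toss, and the exact deterministic minimum when the Jacobi matrix is skew-symmetric.

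**Subject Classification:** AMS(MOS): 65F10, 41A50, 68Q17

**Keywords:** linear systems, relaxation methods, property A, minimax error, matrix-vector complexity

**Running Title:** Exact Minimization of the Euclidean Error

## 1 Introduction and Preliminaries

Golub and de Pillis [5] asked which relaxation parameters minimize the $\ell_2$-norm of the $k$-th power of the SOR and MSOR operators. Hadjidimos and Neumann [7], completing work of Young [12], gave the answer for $k=1$. Behind the question lies a practical difficulty: with the asymptotically best parameter the error may grow before it decays, a phenomenon called the "hump". The paper [7] therefore ends by proposing to start with the MSOR operator of least norm and to change the parameters later. Once the parameters may change, one is led to ask for the largest reduction of the Euclidean error that can be guaranteed, by any means, for the price of $k$ sweeps.

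The exact results of this kind that we know of concern one sweep. They include the extensions of [7] to skew-symmetric Jacobi matrices [10] and to a mixed case [9]. For several sweeps the norms of particular schemes are known [12], notably that of the cyclic Chebyshev method of Golub and Varga [6]. Lower bounds for arbitrary methods were proved by Nemirovsky [11] in the deterministic case. Dereziński, Epperly, and Meyer [3] proved randomized lower bounds which match the required number of products to within a factor of about four. These two works count products with the whole matrix, and do not determine what can be done with the individual blocks.

Consider the system $Ax=b$, with solution $x^*$, where

$$
A=\begin{bmatrix} I_p&-M\\ -\varepsilon M^T& I_q\end{bmatrix}=:I-B,\qquad M\in\mathbb R^{p,q},\qquad \|M\|\le\rho. \tag{1.1}
$$

All vector and matrix norms are $\ell_2$-norms, so $\|M\|$ is the spectral radius of the Jacobi matrix $B$. In the *symmetric case* $\varepsilon=1$ and $0<\rho<1$. In the *skew-symmetric case* $\varepsilon=-1$ and $\rho>0$ is arbitrary. Throughout,

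$$t:=\rho^2,\qquad \sigma:=\sqrt{1+t},\qquad m\ge2 .$$

An *$m$-product method* is given $p,q,\rho,b$, and a starting vector $x^{(0)}$. It requests $m$ products, each of the form $My$ or $M^Ty$, and returns a vector $\hat x$. The type of each product, the vectors $y$, and $\hat x$ may be arbitrary measurable functions of the data and the earlier answers. A *randomized* method may also use an independent random seed. Arithmetic is exact. The *norm of the method* is

$$
\sup\ \frac{(\mathbb E\|\hat x-x^*\|^2)^{1/2}}{\|x^{(0)}-x^*\|}, \tag{1.2}
$$

where the supremum is over all $p,q$, all matrices (1.1), all $b$, and all $x^{(0)}\ne x^*$. Thus $k$ MSOR sweeps form a $2k$-product method, whose norm is the largest $\ell_2$-norm of its error operator over the class (1.1). Our question takes two forms.

**Problem I:** Determine the least norm of a deterministic $m$-product method.

**Problem II:** Determine the least norm of a randomized $m$-product method.

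The optimal methods will be *relaxation schemes* with real parameters $(\gamma;\omega_1,\dots,\omega_m)$. Such a scheme starts with one sweep of the modified accelerated overrelaxation (MAOR) method [8]:

$$
r_1=b_1+Mx_2-x_1,\qquad x_1'=x_1+\omega_1r_1,\qquad
x_2'=x_2+\omega_2\big(b_2+\varepsilon M^T(x_1+\gamma r_1)-x_2\big).
$$

For $j=3,\dots,m$ it then performs the ordinary half-sweeps

$$
x_1\leftarrow x_1+\omega_j(b_1+Mx_2-x_1)\quad(j\text{ odd}),\qquad
x_2\leftarrow x_2+\omega_j(b_2+\varepsilon M^Tx_1-x_2)\quad(j\text{ even}).
$$

This costs $m$ products. When $\gamma=\omega_1$ it is the nonstationary MSOR method.

We use the reduction of [5]. Bordering $M$ by zeros only adds decoupled unknowns, so we may take $M$ square. Its singular value decomposition then splits the scheme orthogonally into problems with $M=[s]$. For these, the error in the block updated at step $j$ is a row vector $y_j(s)$ times the initial error, where

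$$
\begin{gathered}
y_1=(1-\omega_1,\ \omega_1s),\qquad y_2=\big(\varepsilon\omega_2(1-\gamma)s,\ 1-\omega_2+\varepsilon\omega_2\gamma s^2\big),\\
y_j=\varepsilon_j\omega_j s\,y_{j-1}+(1-\omega_j)y_{j-2},\qquad j\ge3 .
\end{gathered}\tag{1.3}
$$

Here $\varepsilon_j=1$ for odd $j$ and $\varepsilon_j=\varepsilon$ for even $j$. If $\gamma=\omega_1$, the recurrence also holds for $j=2$, with $y_0=(0,1)$. The norm of the scheme is

$$
\max_{|s|\le\rho}\|G_m(s)\|,\qquad G_m:=\begin{bmatrix}y_{m-1}\\ y_m\end{bmatrix}. \tag{1.4}
$$

Put $\xi:=(s,1)^T$. By induction in (1.3), the first entry of $y_j$ has degree at most $j-1$, and

$$
\deg(y_j\xi)\le j,\qquad y_j\xi\equiv\begin{cases}s,& j\text{ odd},\\ 1,& j\text{ even},\end{cases}\pmod{1-\varepsilon s^2}. \tag{1.5}
$$

In Sections 2 and 3 we solve Problems I and II in the symmetric case, for all $m\ge2$ and $0<\rho<1$. In Section 4 we solve Problem I in the skew-symmetric case. In Section 5 we show that the parameter $\gamma$ is indispensable in Problem I as soon as two sweeps are made. Section 6 returns to the numerical example of [5] and [7].

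## 2 The Minimization over All Deterministic Methods

For one MSOR sweep the following is known.

**Theorem 2.1** (Hadjidimos and Neumann [7, Theorem 3.3]) *In the symmetric case, let $m=2$ and $\gamma=\omega_1$. The minimum of (1.4) over $\omega_1,\omega_2\in(0,2)$ equals $\sqrt{t/(1+t)}$ for $t\le\frac13$ and $(1+t)/(3-t)$ for $t\ge\frac13$.*

For $0<\rho<1$, define $\theta,\psi>0$ and the numbers $c_j$ by

$$
\cosh\theta=\frac1\rho,\qquad \cosh2\psi=\frac1t,\qquad c_j:=\sqrt2\cosh\big((j-1)\theta+\psi\big). \tag{2.1}
$$

Then $\sqrt2\cosh\psi=\sigma/\rho$ and $\sqrt2\sinh\psi=\sinh\theta$. In particular, $\psi<\theta$. For $\Theta>0$ put

$$\tau(\Theta):=\sinh\theta\,\tanh\Theta,\qquad \kappa(\Theta):=\min\{1,1/\tau(\Theta)\},$$

$$
F(\Theta):=\begin{cases}
\dfrac{1+t}{\sqrt2\,\Big[\sqrt{1+t\cosh2\Theta}+\sqrt{t(1-t)}\,\sinh\Theta\Big]},&\tau(\Theta)\le1,\\[3ex]
\dfrac1{\sqrt2\cosh\Theta},&\tau(\Theta)\ge1,
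\end{cases}\tag{2.2}
$$

and

$$
\Omega(\Theta):=1+\sqrt2\,\kappa(\Theta)F(\Theta)\cosh(\Theta-\theta). \tag{2.3}
$$

Our main result is as follows.

**Theorem 2.2** *In the symmetric case, for every $m\ge2$, the minimum in Problem I is*

$$
\delta_m=F(\Theta_m),\qquad \Theta_m:=(m-2)\theta+\psi. \tag{2.4}
$$

*It is attained by a relaxation scheme. For $m\ge3$ one can take*

$$
\begin{gathered}
\gamma=\frac1{\sqrt{1+t}},\qquad\omega_1=\frac1{1+t},\qquad\omega_2=\frac1{2-\sqrt{1+t}},\\
\omega_j=1+\frac{c_{j-2}}{c_j}\quad(3\le j<m),\qquad \omega_m=\Omega(\Theta_m).
\end{gathered}\tag{2.5}
$$

**Note:** We have $\tau(\psi)=(1-t)/\sqrt{t(1+t)}$, which equals $1$ at $t=\frac13$, and $F(\psi)$ reduces to the two values in Theorem 2.1. Thus the sweep found in [7] is optimal among all deterministic methods of its cost. For general $m$, the first line of (2.2) applies when $t$ is at least a threshold $t_m$, which increases from $t_2=\frac13$ to the limit $\frac12$.

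We prove the theorem through five lemmas. The first four hold for both signs of $\varepsilon$. They show that a scheme is optimal whenever $G_m$ has a certain trigonometric form. This form is modeled on the weighted Chebyshev polynomials of Bernstein and Szegő (see [1]) and on the complex extremal polynomials of Freund and Ruscheweyh [4].

Write $s=\rho\cos\varphi$, $0\le\varphi\le\pi$. Call a pair $(\beta,\kappa)$ *admissible* if it is of one of the types

$$
\text{I:}\quad 0<\beta<\tfrac\pi2,\ \ \kappa=1;\qquad\qquad\text{II:}\quad\beta=\tfrac\pi2,\ \ 0<|\kappa|\le1 .
$$

With $\alpha:=\arctan\rho$, so that $\cos\alpha=1/\sigma$, set

$$
u:=\begin{bmatrix}\sin\beta\\ \cos\beta\cos\varphi+i\kappa\sin\varphi\end{bmatrix},\quad
v:=\begin{bmatrix}\sin\alpha\\ \cos\alpha\cos\varphi+i\sin\varphi\end{bmatrix},\quad
\Phi:=\operatorname{Re}\big(e^{i(m-2)\varphi}uv^T\big). \tag{2.6}
$$

**Lemma 2.3** *For an admissible pair, $\|\Phi\|\le1$. Moreover, $\|\operatorname{Re}(cu)\|\le|c|$ and $\|\operatorname{Re}(cv)\|\le|c|$ for all $c\in\mathbb C$.*

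**Proof:** For $z\in\mathbb R^2$,

$$
\|z\|^2-|z^Tu|^2=(z_1\cos\beta-z_2\sin\beta\cos\varphi)^2+(1-\kappa^2)z_2^2\sin^2\varphi\ \ge0 .
$$

Taking $(\beta,\kappa)=(\alpha,1)$ gives $|z^Tv|\le\|z\|$ as well. This proves the last two assertions. For real $z,z'$ we also get $|z^T\Phi z'|\le|z^Tu|\,|v^Tz'|\le\|z\|\|z'\|$. $\square$

For type I put $\ell:=m$ and $\eta:=(\sin\beta\cos\varphi,\ \cos\beta)^T$. For type II put $\ell:=m-1$ and $\eta:=(1,0)^T$. In both cases $\eta$ is a nowhere vanishing polynomial vector in $s$.

**Lemma 2.4** *Let $(\beta,\kappa)$ be admissible, let $\lambda>0$ and $C\neq0$ be real, and put*

$$h:=\lambda\cos\varphi+i\sin\varphi,\qquad P^*(s):=C\operatorname{Re}\big(e^{i(m-2)\varphi}h\,u\big).$$

*There are nodes $\rho=s_0>s_1>\dots>s_\ell=-\rho$ at which*

$$
P^*(s_j)=(-1)^jC\,|h|\,\eta/\|\eta\|. \tag{2.7}
$$

*Let $\varpi$ be a nonconstant polynomial which is positive on $[-\rho,\rho]$. Call a real polynomial vector $P=(P_1,P_2)^T$ a competitor if $\deg P_1\le m-1$, $\deg P_2\le m$, and $P\equiv P^*\pmod\varpi$. Then there are weights $\mu_j>0$ such that every competitor satisfies*

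$$
\sum_{j=0}^\ell\mu_j\|P(s_j)\|^2=C^2\sum_{j=0}^\ell\mu_j|h(s_j)|^2+\sum_{j=0}^\ell\mu_j\|P(s_j)-P^*(s_j)\|^2. \tag{2.8}
$$

**Proof:** The entries of $P^*$ are cosine polynomials of degrees at most $m-1$ and $m$, and hence polynomials in $s$ with the same degree bounds.

We have $\eta^Tu=\cos\varphi+i\cos\beta\sin\varphi$ for type I, and $\eta^Tu=1$ for type II. In both cases $|\eta^Tu|=\|\eta\|$. As $\varphi$ goes from $0$ to $\pi$, the argument of $e^{i(m-2)\varphi}h\,\eta^Tu$ increases continuously from $0$ to $\ell\pi$. Let $s_j$ be the point where it equals $j\pi$. There $\eta^TP^*=(-1)^jC|h|\|\eta\|$, while $\|P^*\|\le|C||h|$ by Lemma 2.3. The case of equality in the Cauchy–Schwarz inequality gives (2.7).

Let $W(s):=\prod_j(s-s_j)$, so that $W'(s_j)$ has the sign $(-1)^j$, and put

$$\mu_j:=\frac{\|\eta\|}{|h|\,\varpi\,|W'|}\bigg|_{s=s_j}.$$

For a competitor $P$, the polynomial $f:=\eta^T(P-P^*)/\varpi$ has degree at most $\ell-1$. By (2.7),

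$$
\sum_j\mu_j\,P^*(s_j)^T\big(P(s_j)-P^*(s_j)\big)=C\sum_j\frac{f(s_j)}{W'(s_j)}=0,
$$

since the last sum is a divided difference of order $\ell$. Expanding $\|P^*+(P-P^*)\|^2$ yields (2.8). $\square$

The next lemma passes from polynomials to arbitrary methods. Its random rotation argument adapts the reduction to block Krylov methods of Chewi, de Dios Pont, Li, Lu, and Narayanan [2]. We give a full proof because we must keep the two blocks apart and cannot afford to lose a single product.

**Lemma 2.5** *Let $S$ be a real diagonal matrix with $\|S\|\le\rho$, let $A_S$ be the matrix (1.1) with $M=S$, and let $H:=\begin{bmatrix}0&S\\S&0\end{bmatrix}$. Given $e\ne0$, write $A_Se=d_1+d_2$, where $d_1$ and $d_2$ are supported in the first and second block, respectively. Put*

$$K_1:=\operatorname{span}\{H^ad_1\ (0\le a\le m-1),\ \ H^ad_2\ (0\le a\le m-2)\},$$

*and define $K_2$ by interchanging $d_1$ and $d_2$. Every deterministic $m$-product method has norm at least $\operatorname{dist}(e,K_1)/\|e\|$. Every randomized one has norm at least $\min\{\operatorname{dist}(e,K_1),\operatorname{dist}(e,K_2)\}/\|e\|$.*

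**Proof:** *Step 1: A bordered problem.* Scale $e$ so that $\|A_Se\|\le\rho$. Append one coordinate to each block, with unit vectors $f_1$ and $f_2$, and let $n$ be the resulting total dimension. Identifying $d_1,d_2$ with their respective blocks, set

$$
M_\nu:=\begin{bmatrix}(1-\nu)S&\nu d_1\\ \varepsilon\nu d_2^T&0\end{bmatrix},\qquad
H_\nu:=\begin{bmatrix}0&M_\nu\\M_\nu^T&0\end{bmatrix},\qquad 0<\nu<1 .
$$

Then $\|M_\nu\|\le\rho$. Let $A_\nu$ be the corresponding matrix (1.1), and let $f:=f_1+f_2$. Since $f-A_\nu f=\nu(d_1+d_2)$, the solution of $A_\nu x=f$ is $f+\nu e_\nu$, where

$$e_\nu:=A_\nu^{-1}(d_1+d_2)\longrightarrow e\qquad(\nu\to0).$$

Define

$$V_j:=\operatorname{span}\{f_1,\ f_2,\ H^ad_1\ (0\le a\le j-1),\ H^ad_2\ (0\le a\le j-2)\}.$$

The form of $M_\nu$ shows that

$$
H_\nu f_2\in V_1,\qquad H_\nu V_j\subseteq V_{j+1}\quad(j\ge1). \tag{2.9}
$$

*Step 2: A random rotation.* Take $N>n(m+2)$ and a unit vector $g\in\mathbb R^N$. The space $\mathbb R^n\otimes\mathbb R^N$ inherits two blocks from $\mathbb R^n$. Let $Q$ be Haar distributed on the group of block diagonal orthogonal matrices fixing $f_1\otimes g$ and $f_2\otimes g$. Apply the method to

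$$A=Q(A_\nu\otimes I)Q^T,\qquad b=x^{(0)}=f\otimes g .$$

A request is then a vector $z_j$ supported in one block, and its answer is $Q(H_\nu\otimes I)Q^Tz_j$.

Fix the seed, if there is one. The first request depends on neither $Q$ nor $\nu$. Suppose that it lies in the second block. We claim that

$$
Q^T\hat x\in V_m\otimes g+\mathbb R^n\otimes R, \tag{2.10}
$$

where $R\subset\mathbb R^N$ is a uniformly distributed subspace of dimension $n(m+2)$.

Regard the two blocks of $\hat x$ as further requests $z_{m+1},z_{m+2}$ which receive no answer. We reveal $Q$ on an increasing sequence of subspaces $E_j$, each spanned by vectors supported in single blocks, starting with $E_0=V_0\otimes g$. Each revelation discloses the image or the preimage under $Q$ of a vector already known. By the invariance of Haar measure, $Q$ therefore remains conditionally uniform among the block diagonal orthogonal matrices with the revealed restriction.

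At step $j$ write $z_j=z'+cz''$, where $z'\in QE_{j-1}$, the unit vector $z''$ is orthogonal to $QE_{j-1}$, and both lie in the block of $z_j$. If $c=0$, choose $z''$ by any fixed rule. Let $L$ be the orthogonal complement of $E_{j-1}$ within that block. Conditionally on the past, $Q^Tz''$ is uniform on the unit sphere of $L$. Reveal this vector. Multiply it by an independent $\chi$-variable with $\dim L$ degrees of freedom, and add an independent standard Gaussian vector of $L^\perp$. The result $Z_j$ is a standard Gaussian vector of the whole space, independent of the past, in which we include $Z_1,\dots,Z_{j-1}$. Furthermore, $Q^Tz''$ lies in the span of $E_{j-1}$ and one block component of $Z_j$.

If $j\le m$, next reveal the image under $Q$ of the now known vector $(H_\nu\otimes I)Q^Tz_j$. This image is the $j$-th answer. Put

$$E_j:=E_{j-1}+\operatorname{span}\{Q^Tz'',\ (H_\nu\otimes I)Q^Tz_j\},$$

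omitting the last vector when $j>m$.

View the independent vectors $Z_1,\dots,Z_{m+2}$ as $n\times N$ matrices, and let $R$ be the span of all their rows. It has the claimed distribution. The space $\mathbb R^n\otimes R$ contains every $Z_j$ and is invariant under $H_\nu\otimes I$ and the block projections. Hence (2.9) gives, by induction,

$$E_j\subseteq V_{\min\{j,m\}}\otimes g+\mathbb R^n\otimes R .$$

For $j=1$ we use here that $z_1$ lies in the second block. This proves (2.10).

*Step 3: The estimate.* We have $Q^Tx^*=(f+\nu e_\nu)\otimes g$ and $\|x^{(0)}-x^*\|=\nu\|e_\nu\|$. Projecting onto $\mathbb R^n\otimes R^\perp$ and using (2.10), we find

$$\|\hat x-x^*\|\ge\nu\operatorname{dist}(e_\nu,V_m)\operatorname{dist}(g,R).$$

Therefore

$$
\mathbb E_Q\frac{\|\hat x-x^*\|^2}{\|x^{(0)}-x^*\|^2}\ \ge\ \Big(1-\frac{n(m+2)}N\Big)\frac{\operatorname{dist}(e_\nu,V_m)^2}{\|e_\nu\|^2}. \tag{2.11}
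$$

As $N\to\infty$ and $\nu\to0$, the right side tends to $\operatorname{dist}(e,K_1)^2/\|e\|^2$. If the first request lies in the first block, the same argument gives $K_2$ in place of $K_1$. Average over the seed, choose a $Q$ for which the mean-square ratio is at least its average, and pass to the limit. This proves the randomized assertion.

For a deterministic method, the type of the first request is known in advance for each $N$. If it lies in the first block, we present the method with the problem obtained by interchanging the two blocks. This replaces $M$ by $\varepsilon M^T$ and leaves $b$ and $x^{(0)}$ unchanged. Thus (2.11) can always be arranged, and the deterministic assertion follows. $\square$

**Lemma 2.6** *Suppose that a relaxation scheme has $G_m=\pm\delta\Phi$ for some $\delta>0$ and some admissible pair. Then the scheme has norm $\delta$, and $\delta$ is the minimum in Problem I.*

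**Proof:** By Lemma 2.3 the norm of the scheme is at most $\delta$. For the lower bound, observe that

$$h:=v^T\xi=\sigma\cos\varphi+i\sin\varphi,\qquad |h|^2=1+s^2 .$$

Thus $P^*:=G_m\xi$ has the form in Lemma 2.4 with $C=\pm\delta$. Apply that lemma with $\varpi=1-\varepsilon s^2$, and put

$$S:=\operatorname{diag}(s_0,\dots,s_\ell),\qquad w:=(\sqrt{\mu_0},\dots,\sqrt{\mu_\ell})^T,\qquad e:=(Sw,\ w).$$

Then $d_1=0$ and $d_2=(0,\varpi(S)w)$. The vector $H^ad_2$ consists of $S^a\varpi(S)w$, placed in the first block for odd $a$ and in the second for even $a$.

Take any vector of $e+K_1$, and list last the block which the scheme updates at step $m$. The vector then has the form $(P_1(S)w,\ P_2(S)w)$ with $\deg P_1\le m-1$ and $\deg P_2\le m$. By (1.5), $P$ is a competitor. By (2.8), the squared norm of the vector is at least

$$\delta^2\sum_j\mu_j(1+s_j^2)=\delta^2\|e\|^2 .$$

Lemma 2.5 now shows that every deterministic method has norm at least $\delta$. $\square$

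We return to the symmetric case.

**Lemma 2.7** *Let $\Theta>0$, $\tau=\tau(\Theta)$, and $\kappa=\kappa(\Theta)$. The equation*

$$
\sin\beta-\cosh\theta\cos\beta=\kappa\tau \tag{2.12}
$$

*has a unique root $\beta\in(0,\frac\pi2]$. The pair $(\beta,\kappa)$ is admissible, and $F(\Theta)=1/(\sqrt2\sin\beta\cosh\Theta)$. The function $F$ is strictly decreasing.*

**Proof:** On $[0,\frac\pi2]$ the left side of (2.12) increases strictly from $-\cosh\theta$ to $1$. The right side is $\min\{\tau,1\}$. If $\tau\ge1$, then $\beta=\frac\pi2$, the pair is of type II, and the formula is the second line of (2.2).

If $\tau<1$, the pair is of type I. For $\tau\le1$, multiplication of (2.12) by $\rho$ gives $-\sigma\cos(\alpha+\beta)=\sqrt{1-t}\,\tanh\Theta$. Since $0<\alpha+\beta<\pi$,

$$
\sin\beta=\sin(\alpha+\beta)\cos\alpha-\cos(\alpha+\beta)\sin\alpha
=\frac{\sqrt{1+t-(1-t)\tanh^2\Theta}+\sqrt{t(1-t)}\tanh\Theta}{1+t}.
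$$

This yields the first line of (2.2). Finally, $\beta$ is nondecreasing in $\Theta$, so $F$ is strictly decreasing. $\square$

**Proof of Theorem 2.2:** Put $Y_j:=\operatorname{Re}(e^{i(j-1)\varphi}v^T)$ for $j\ge0$. Then

$$
Y_1=\Big(\frac\rho\sigma,\ \frac s{\rho\sigma}\Big),\qquad
Y_2=\Big(\frac s\sigma,\ \frac{s^2}{\sigma(\sigma-1)}-1\Big),\qquad
Y_j=\frac{2s}\rho Y_{j-1}-Y_{j-2}\quad(j\ge2). \tag{2.13}
$$

Since $i\sin\varphi=\cos\varphi-e^{-i\varphi}$,

$$
\Phi=\begin{bmatrix}\sin\beta\;Y_{m-1}\\[1mm] (\cos\beta+\kappa)\dfrac s\rho\,Y_{m-1}-\kappa Y_{m-2}\end{bmatrix}. \tag{2.14}
$$

Take $\tau,\kappa,\beta$ from Lemma 2.7 with $\Theta=\Theta_m$, and let $\delta:=F(\Theta_m)=1/(c_{m-1}\sin\beta)$. By Lemma 2.6, it suffices to realize $\delta\Phi$ by a relaxation scheme. We have $c_{m-2}=c_{m-1}(\cosh\theta-\tau)$, and so (2.12) gives

$$
\delta\big[(\cos\beta+\kappa)\,c_{m-1}/\rho-\kappa c_{m-2}\big]=\delta c_{m-1}(\cosh\theta\cos\beta+\kappa\tau)=1. \tag{2.15}
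$$

Also, by (2.1),

$$c_1=\frac\sigma\rho,\qquad c_2=\frac{\sigma+1-t}{t}=\frac{2-\sigma}{\sigma-1},\qquad c_j=\frac2\rho c_{j-1}-c_{j-2}.$$

*Case I: $m\ge3$.* Substitution of (2.5) in (1.3) gives $y_1=Y_1/c_1$ and $y_2=Y_2/c_2$. For $3\le j<m$ we have $\omega_j=2c_{j-1}/(\rho c_j)$ and $1-\omega_j=-c_{j-2}/c_j$. Hence $y_j=Y_j/c_j$ for $1\le j<m$, and $y_{m-1}$ is the first row of $\delta\Phi$. Next, $1-\omega_m=-\delta\kappa c_{m-2}$ by (2.3), and then $\omega_m=\delta(\cos\beta+\kappa)c_{m-1}/\rho$ by (2.15). So $y_m$ is the second row of $\delta\Phi$.

*Case II: $m=2$.* The first row is obtained with $\omega_1=1/(1+t)$, as before. By (2.13) and (2.14), the second row of $\delta\Phi$ has the form $(a_1s,\ -\kappa\delta+a_2s^2)$. The entries of $Y_j(1)$ sum to $c_j$ for $j=1,2$, and hence, by the recurrences, also for $j=0$. Thus (2.15) says that $a_1-\kappa\delta+a_2=1$. The choice $\omega_2=1+\kappa\delta$, $\gamma=a_2/\omega_2$ in (1.3) produces this row. $\square$

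Only the last parameter in (2.5) depends on $m$, so the number of sweeps need not be fixed in advance. Moreover, the norms of the intermediate operators have no hump.

**Corollary 2.8** *In the symmetric case, for $2\le j<m$, the first $j$ steps of the scheme (2.5) have norm $(c_{j-1}^{-2}+c_j^{-2})^{1/2}$. These numbers are less than $1$, decrease with $j$, and are at least $\delta_m$.*

**Proof:** The rows of $G_j$ are $Y_{j-1}/c_{j-1}$ and $Y_j/c_j$. By Lemma 2.3, $\|Y_j\|\le1$, and at $s=\rho$ all the $Y_j$ equal the same unit vector. This gives the norm. The remaining claims follow from $\sqrt2<c_1<c_2<\cdots$ and the minimality of $\delta_m$. $\square$

## 3 The Minimization over All Randomized Methods

In this section $\varepsilon=1$. The cyclic Chebyshev method is the relaxation scheme with

$$
\gamma=\omega_1=1,\qquad\omega_j=1+\frac{\cosh(j-2)\theta}{\cosh j\theta}\quad(j\ge2). \tag{3.1}
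$$

By (1.3), its rows are $y_j=(0,\ \cos j\varphi/\cosh j\theta)$ for $j\ge0$, which gives a classical formula.

**Theorem 3.1** (Golub and Varga [6]) *The norm of $m$ steps of (3.1) is $\big(\operatorname{sech}^2(m-1)\theta+\operatorname{sech}^2m\theta\big)^{1/2}$.*

Two changes turn this method into the solution of Problem II. The minimum is given by the same function $F$, with $\psi$ replaced by $\theta$.

**Theorem 3.2** *In the symmetric case, for every $m\ge2$, the minimum in Problem II is*

$$\delta_m^{\rm ran}=F\big((m-1)\theta\big).$$

*It is attained as follows. Toss a fair coin to decide which block is called the first, and run $m$ steps of (3.1) with the last parameter replaced by $\omega_m=\Omega((m-1)\theta)$.*

**Proof:** Let $\Theta=(m-1)\theta$ and $\delta=F(\Theta)$, and take $(\beta,\kappa)$ from Lemma 2.7. In the proof of Theorem 2.2 replace $v$ by $(0,\sqrt2e^{i\varphi})^T$ and $\psi$ by $\theta$. Then $Y_j=(0,\sqrt2\cos j\varphi)$ and $c_j=\sqrt2\cosh j\theta$, so that $y_j=Y_j/c_j$ for $0\le j<m$. The identities (2.14) and (2.15) remain valid. The computation of the last row in Case I now applies for all $m\ge2$, and gives

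$$G_m=\begin{bmatrix}0&P^*\end{bmatrix},\qquad P^*=\sqrt2\,\delta\operatorname{Re}\big(e^{i(m-1)\varphi}u\big).$$

By Lemma 2.3, $\|P^*\|\le\sqrt2\delta$ on $[-\rho,\rho]$. Let $e_1,e_2$ be the blocks of the initial error. According to the outcome of the toss, the squared final error is at most $2\delta^2\|e_2\|^2$ or at most $2\delta^2\|e_1\|^2$. Hence the method has norm at most $\delta$.

For the lower bound, apply Lemma 2.4 with $\lambda=1$, $C=\sqrt2\delta$, and $\varpi=1-s$. By (1.5), $P^*(1)=(1,1)^T$. Form $S$ and $w$ from the nodes and weights as in Lemma 2.6, but now take $e:=(w,w)$. Both blocks of $A_Se$ equal $(I-S)w$. Up to the order of the blocks, every vector of $e+K_1$ or $e+K_2$ is therefore $(P_1(S)w,P_2(S)w)$, where

$$\deg P_1\le m-1,\qquad\deg P_2\le m,\qquad P_1(1)=P_2(1)=1.$$

So $P$ is a competitor. By (2.8), the squared norm of the vector is at least $2\delta^2\sum_j\mu_j=\delta^2\|e\|^2$. Lemma 2.5 completes the proof. $\square$

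**Corollary 3.3** *In the symmetric case, for every $m\ge2$,*

$$
\operatorname{sech}m\theta\ \le\ \delta_m^{\rm ran}\ <\ \delta_m\ \le\ \operatorname{sech}(m-1)\theta. \tag{3.2}
$$

**Proof:** The mean of the two entries of $P^*$ in the last proof has degree at most $m$, equals $1$ at $s=1$, and is bounded by $\delta_m^{\rm ran}$ on $[-\rho,\rho]$. The extremal property of the Chebyshev polynomial gives the first inequality. The second holds because $\psi<\theta$ and $F$ is strictly decreasing.

For the third, let $f(s):=\cos((m-1)\varphi)/\cosh((m-1)\theta)$. By parity, $(f,\,sf)^T$ is a competitor in the proof of Lemma 2.6. Then (2.8) gives $\delta_m\le\max_{|s|\le\rho}|f(s)|$. $\square$

For $m=2$ the last inequality reads $\delta_2\le\rho$, which is the bound in [7, Corollary 4.4].

## 4 The Minimization in the Skew-Symmetric Case

The one-sweep problems for $\varepsilon=-1$ were treated in [10]. For any number of sweeps the answer is simpler than in the symmetric case. Apart from the first sweep and the last half-sweep, the optimal scheme is stationary SOR with the classical parameter $2/(1+\sqrt{1+t})$.

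**Theorem 4.1** *In the skew-symmetric case, for every $\rho>0$ and $m\ge2$, the minimum in Problem I is*

$$
\delta_m^{-}=\frac{\rho}{\sqrt{1+t}}\left(\frac{\rho}{1+\sqrt{1+t}}\right)^{m-2}. \tag{4.1}
$$

*For $m=2$ it is attained with $\gamma=1$ and $\omega_1=\omega_2=1/(1+t)$. For $m\ge3$ it is attained with*

$$
\omega_1=\frac1{1+t},\qquad\gamma=\omega_2=\omega_m=\frac1{\sqrt{1+t}},\qquad\omega_j=\frac2{1+\sqrt{1+t}}\quad(3\le j<m).
$$

**Proof:** Let $r:=\rho/(1+\sigma)$, so that $\rho r=\sigma-1$. Keep the rows $Y_j$ of (2.13), and now put

$$c_j:=(-1)^{\lfloor j/2\rfloor}\,\frac\sigma\rho\,r^{1-j}.$$

Then $c_{j-1}/c_j=\varepsilon_jr$ and $c_{j-2}/c_j=-r^2$. As before, $y_1=Y_1/c_1$.

Let $m\ge3$. Since $c_2=-\sigma/(\sigma-1)$, substitution in (1.3) gives $y_2=Y_2/c_2$. For $3\le j<m$ we have $\omega_j=2r/\rho$ and $1-\omega_j=r^2$, so $y_j=Y_j/c_j$ by induction. The last step gives

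$$
y_m=\frac{\varepsilon_ms}{\sigma}\,y_{m-1}+\frac{\rho r}\sigma\,y_{m-2}
=\frac{\kappa}{c_{m-1}}\Big(\frac s\rho Y_{m-1}-Y_{m-2}\Big),\qquad\kappa:=\frac{\varepsilon_m\rho}\sigma .
$$

For $m=2$ the final expression is also equal to $y_2$, since both are $\big(0,\ (t-s^2)/(1+t)\big)$.

By (2.14), $G_m=\Phi/c_{m-1}$ for the admissible pair $(\frac\pi2,\kappa)$. As $1/|c_{m-1}|=\delta_m^-$, Lemma 2.6 applies. $\square$

**Note:** The number (4.1) is the value found in [4] for the best residual polynomial of degree $m-1$ on the segment $1+i[-\rho,\rho]$. Applying that polynomial to $A$ in the usual way costs $2m-2$ products, whereas the scheme above uses $m$.

## 5 The Nonoptimality of Two or More MSOR Sweeps

By the Note after Theorem 2.2, a single MSOR sweep can be optimal. This never happens for two or more sweeps, even if all the parameters vary freely.

**Theorem 5.1** *Let $m\ge4$, in either the symmetric or the skew-symmetric case. The infimum of the norm of the nonstationary MSOR method over all real $\omega_1,\dots,\omega_m$ is strictly greater than the minimum in Problem I.*

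**Proof:** Let $G=\pm\delta\Phi$ be the optimal matrix constructed above. Let $P^*=G\xi$, the nodes, and the competitors be as in the proof of Lemma 2.6. Denote by $\mathcal G$ the set of real $2\times2$ polynomial matrices $\Gamma$ such that

1. $\Gamma\xi$ is a competitor;
2. the entries of the first column have degrees at most $m-2$ and $m-1$, respectively;
3. $\det\Gamma$ is constant.

An ordinary half-sweep has determinant $1-\omega_j$. Hence, by Section 1, $\mathcal G$ contains the matrix $G_m$ of every MSOR scheme. Since $\mathcal G$ is closed in a finite-dimensional space, $\max_{|s|\le\rho}\|\Gamma(s)\|$ attains its minimum on $\mathcal G$. It therefore suffices to exclude a $\Gamma\in\mathcal G$ with $\|\Gamma\|\le\delta$ on $[-\rho,\rho]$.

For such a $\Gamma$, (2.8) forces $\Gamma\xi=P^*$ at the $\ell+1\ge m$ nodes. The entries of $(\Gamma\xi-P^*)/\varpi$ have degree at most $m-2$, so $\Gamma\xi=P^*$ identically.

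At each node $\|P^*\|=\delta\|\xi\|$, so $\xi$ is a right singular vector of both $\Gamma$ and $G$ for the singular value $\delta$. Hence $\Gamma^TP^*=\delta^2\xi=G^TP^*$ there. Let $D$ be the first column of $\Gamma-G$. By (2.7), $\eta^TD$ vanishes at all the nodes. Its degree is less than $\ell$, so it vanishes identically. One entry of $\eta$ is a nonzero constant, and consequently $D=f\,(\eta_2,-\eta_1)^T$ for a polynomial $f$. Adding $s$ times the first column to the second in each determinant, we obtain

$$
\det\Gamma-\det G=\det[D,\ P^*]=f\,\eta^TP^*. \tag{5.1}
$$

By (2.7), the right side has at least $\ell\ge3$ zeros.

On the other hand, $\det[\operatorname{Re}u,\operatorname{Im}u]$ is unchanged when $u$ is multiplied by a unimodular number. Thus (2.6) gives

$$
\det G=-\delta^2\det[\operatorname{Re}u,\operatorname{Im}u]\,\det[\operatorname{Re}v,\operatorname{Im}v]
=-\delta^2\kappa\sin\alpha\sin\beta\,\Big(1-\frac{s^2}t\Big).
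$$

So the left side of (5.1) has degree exactly two, a contradiction. $\square$

## 6 Concluding Remarks

The example discussed in [5] and [7] is $A=\operatorname{tridiag}(-\frac12,1,-\frac12)\in\mathbb R^{100,100}$, permuted to the form (1.1), with $\rho=\cos(\pi/101)$ and $50$ sweeps. In the table, the first value is the numerical minimum for this matrix reported in those papers. The others follow from our formulas with $m=100$, and are guarantees for every symmetric matrix (1.1) with this $\rho$.

| Method | Norm after 50 sweeps |
|---|---|
| Stationary MSOR, numerically optimized [5] | 0.9508 |
| Cyclic Chebyshev (Theorem 3.1) | 0.1278 |
| Best deterministic method (Theorem 2.2) | 0.0906 |
| Best randomized method (Theorem 3.2) | 0.0898 |

Most of the gain over the first line comes from letting the parameters vary, and was already available in [6]. By (3.2), the asymptotic factor per sweep is the classical $e^{-2\theta}$, and the ratio of the cyclic Chebyshev norm to either minimum tends to $\sqrt2$ as $\rho\to1$, uniformly in $m$. Theorems 2.2 and 3.2 fix the exact limit of what any method using only these products can guarantee. As for how to start the iteration, Corollary 2.8 shows that the 15 to 20 preliminary sweeps suggested in [7] are unnecessary when $\rho$ is known. One MAOR sweep, continued by (2.5), removes the hump and is the beginning of an optimal scheme for every $m\ge3$.

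Our minima are worst-case values over all orders and all starting vectors. On an individual matrix, or from a special starting vector, a method may do better. If the block diagonal $D$ of $A$ is symmetric positive definite but not the identity, the results apply after symmetric scaling, that is, in the norm $\|D^{1/2}x\|$. We have not determined the best stationary parameters for $k>1$, the exact value of the infimum in Theorem 5.1, or the minimum in Problem II in the skew-symmetric case.
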